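\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Stability of equi-isoclinic tight fusion frames]{Stability and Instability of Equi-Isoclinic Tight Fusion Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
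Must a nearly tight, nearly equi-isoclinic fusion frame of $K$ complex subspaces be near an equi-isoclinic tight fusion frame, in operator norm and uniformly in the dimension? We show that the answer is yes for $K\le 5$ and no for $K=6$. For every large $d$ there is an exactly tight fusion frame of six $d$-dimensional subspaces of $\CC^{3d}$ which is equi-isoclinic up to an error $O(1/d)$, yet stays a fixed distance from all equi-isoclinic tight fusion frames. For these parameters the rate $1/d$ is optimal up to a factor $\log^2 d$.
\end{abstract}

\maketitle

\section{Introduction}

A fusion frame \cite{CK} represents a vector by its projections onto a family of subspaces. The best spread families are the {\it equi-isoclinic tight fusion frames} (EITFFs), which go back to Lemmens and Seidel \cite{LS}. They attain the Welch bound for block coherence, and so they are optimal packings of subspaces. They are also hard to construct; see \cite{FGI,IO} and the references there. Bodmann, Cahill and Casazza \cite{BCC} relaxed the two defining equations to inequalities in operator norm. They showed that unit norm tight frames with the restricted isometry property yield fusion frames which are {\it nearly tight} and {\it nearly equi-isoclinic} in this sense.

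The strongest improvement one could ask of such a conclusion is that a small movement of the subspaces removes both occurrences of the word ``nearly''. Our purpose is to test this. The number $K$ of distinct equi-isoclinic subspaces is bounded in terms of the dimension \cite{LS}, so we fix $K$ to avoid an obstruction by counting. If the dimension is fixed as well, compactness gives a positive answer. The question is whether the answer is uniform in the dimension. It is a relative of the Paulsen problem for equal norm Parseval frames, which is posed in the Hilbert--Schmidt norm and has a positive solution \cite{KLLR,HM}.

We work over $\CC$ and prove three results. Theorem \ref{main} gives, for each large $d$, a tight fusion frame of six $d$-dimensional subspaces of $\CC^{3d}$ whose principal angles all have squared cosine $1/5+O(1/d)$, and whose distance from every EITFF is at least an absolute constant. Theorem \ref{rate} shows that for six such subspaces an error $o(1/(d\log^2d))$ can always be repaired. Theorem \ref{five} shows that the repair is possible uniformly in the dimension when $K\le5$, so six is the least possible number of subspaces in a counterexample. Our example concerns the notions introduced in \cite{BCC}; it is not one of the nearly orthogonal fusion frames constructed there.

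The closest earlier work that we know is on matrix relations. Relations which define a finite dimensional $C^*$-algebra are stable \cite{L}, and explicit bounds for the Pauli relations are in \cite{CRSV}. This principle covers subspaces of half the ambient dimension, which are governed by Clifford algebras \cite{LS,FGI}. On the other hand, three almost commuting Hermitian matrices need not be near commuting ones \cite{V,D,C}. We use the signature argument of Choi \cite{C}, with spin matrices as in \cite{HL}, and we borrow the idea of cutting a spectrum from Pearcy and Shields \cite{PS}. Our contribution is to find this phenomenon inside the EITFF equations, where no commutation relation is imposed. For this we need an explicit three parameter family of EITFFs of six planes in $\CC^6$. Continuous families of this kind were first obtained, as quaternionic lines and with computer assistance, by Cohn, Kumar and Minton \cite{CKM}.

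\section{Fusion Frames and Signature Matrices}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and we put $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2i$. Constants, including those in $O(\cdot)$, never depend on the dimension.

\begin{definition}
Let $\cW=\{W_i\}_{i=0}^{K-1}$ be subspaces of $\CC^N$ of dimension $d\ge1$, with orthogonal projections $P_i$. The {\em defect} $\Delta(\cW)$ is the least number $\Delta$ such that, for some $\lambda\in[0,1]$,
\[
\Big\|\sum_iP_i-\frac{Kd}{N}I\Big\|\le\Delta
\quad\mbox{and}\quad
\|P_iP_jP_i-\lambda P_i\|\le\Delta\quad\mbox{for all }i\ne j.
\]
The family is a {\em tight fusion frame} if the first norm is zero, and it is an {\em EITFF} if $\Delta(\cW)=0$. We put
\[
\dist(\cW)=\inf\max_i\|P_i-P_i'\|,
\]
where the infimum is over all EITFFs of $K$ subspaces of $\CC^N$, with projections $P_i'$.
\end{definition}

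The second inequality says that the squared cosines of the principal angles are within $\Delta$ of $\lambda$. In the language of \cite{BCC}, the family is $\sqrt\Delta$-nearly equi-isoclinic.

\begin{definition}
A {\em signature matrix} over a unital complex $*$-algebra is a Hermitian matrix $S=(U_{ij})_{i,j=0}^{K-1}$ with zero diagonal and unitary off-diagonal entries, such that $S^2=\alpha S+(K-1)I$ for some real $\alpha$. It is {\em normalized} if $U_{0a}=1$ for all $a\ne0$. When $K=6$ and $\alpha=0$ we call $S$ a {\em conference matrix}.
\end{definition}

For six subspaces of dimension $d$ in $\CC^{3d}$, choose isometries $V_i$ from $\CC^d$ onto $W_i$ and put
\[
V=[V_0\ \cdots\ V_5],\qquad S_V=\sqrt5\,(V^*V-I).
\]
The diagonal blocks of $S_V$ vanish, and the other blocks are $U_{ij}=\sqrt5\,V_i^*V_j$.

\begin{proposition}\label{dict}
In this situation the following hold.
\begin{enumerate}
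\item $\|S_V^2-5I\|$ and $\|U_{ij}U_{ij}^*-I\|$, $i\ne j$, are $O(\Delta(\cW))$.
\item If $\dist(\cW)<\eta<1$, then $S_V$ is within $O(\eta)$ of a conference matrix over $M_d(\CC)$.
\item Suppose that along a sequence of such families $\Delta(\cW)\to0$ and $\|S_V-S'\|\to0$, where the $S'$ are conference matrices. Then $\dist(\cW)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $S_V^2-5I=5V^*(VV^*-2I)V$ and $U_{ij}U_{ij}^*=5V_i^*P_jV_i$. Compressing $\sum_jP_j$ to $W_i$ gives $|5\lambda-1|\le6\Delta$.

(2) Take an EITFF with $\|P_i-P_i'\|<\eta$. Its subspaces have dimension $d$, and the polar part $V_i'$ of $P_i'V_i$ is an isometry onto $W_i'$ with $\|V_i-V_i'\|\le2\eta$. By (1), $S_{V'}$ is a conference matrix.

(3) The matrix $G=(I+S'/\sqrt5)/2$ is a projection of trace $3d$, and $V^*V-2G\to0$. Since $VV^*-2I\to0$, we get $VG-V\to0$ and $VGV^*-2I\to0$. Put $V'=\sqrt2\,(VGV^*)^{-1/2}VG$. Then $V'-V\to0$ and $V'V'^*=2I$. Also $V'^*V'/2$ is a subprojection of $G$ of rank $3d$, so it equals $G$. Hence the six blocks of $V'$ are the isometries of an EITFF.
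\end{proof}

For a sequence of sizes $d_n$, let $\cQ$ be the $C^*$-algebra of bounded sequences in $\prod_nM_{d_n}(\CC)$ modulo the sequences tending to zero. Our positive results use the standard lifting theorem for matrix units \cite{L}.

\begin{theorem}\label{lift}
Let $F\subset\cQ$ be a finite dimensional $C^*$-subalgebra containing the unit. For all large $n$ there are unital $*$-homomorphisms $\pi_n:F\to M_{d_n}(\CC)$ such that the sequence $(\pi_n(f))$ represents $f$ for every $f\in F$.
\end{theorem}

\section{Conference Matrices}

This section finds commutation relations hidden in the equation $S^2=5I$, and then constructs a family of solutions. A {\it loop} is a product $U_{0i}U_{ij}\cdots U_{k0}$.

\begin{lemma}\label{loops}
In a conference matrix, the elements
\[
\re(U_{0a}U_{ab}U_{b0})\quad\mbox{and}\quad\re(U_{0a}U_{ab}U_{bc}U_{c0}),
\]
with $0,a,b,c$ distinct, commute with every loop.
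\end{lemma}

\begin{proof}
Call $(w(0),\ldots,w(5))$ {\it parallel along} $ij$ if $w(i)U_{ij}=U_{ij}w(j)$. If this holds for all $i\ne j$, then $w(0)$ commutes with every loop.

Split the indices into $\{0,a,b\}$ and its complement, and write
\[
S=\begin{pmatrix}A&B\\B^*&D\end{pmatrix}.
\]
Then $AB=-BD$, so $q(A)B=-Bq(D)$ for the odd polynomial $q(t)=t^3-3t$. Hence $q(A)\oplus(-q(D))$ commutes with $S$. Between distinct vertices $i,j$ of a triangle there are three walks of length three, and each contributes $U_{ij}$ to $A^3$. So $q(A)$ is diagonal, and so is $q(D)$. The diagonal of $q(A)\oplus(-q(D))$ is therefore parallel along every edge, and its entry at $0$ is $2\re(U_{0a}U_{ab}U_{b0})$.

For the second claim, let $\mu=\{ij,kl,mn\}$ be a perfect matching of the six indices. Since $(S^2)_{ij}=0$,
\[
H:=U_{ik}U_{kj}+U_{il}U_{lj}=-(U_{im}U_{mj}+U_{in}U_{nj}).
\]
So the element
\[
w_\mu(i)=HH^*=2+2\re(U_{ik}U_{kj}U_{jl}U_{li})
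\]
depends only on $\mu$ and $i$. The last expression gives $U_{ki}w_\mu(i)U_{ik}=w_\mu(k)$. Thus $w_\mu$ is parallel along every edge not in $\mu$.

Let $\mu$ range over the three matchings containing $ij$. The four unitaries $T_k=U_{ik}U_{kj}$ have sum zero, so for any fixed $k$,
\[
\sum_{\mu\ni ij}w_\mu(i)=\sum_{l\ne k}\big(2+2\re(T_kT_l^*)\big)=4.
\]
The same holds at $j$. It also holds at each other vertex $k$, because $ik$ lies in none of the three matchings. Applying this to the pair $kl$ of $\mu=\{ij,kl,mn\}$, we get $w_\mu=4-w_{\mu'}-w_{\mu''}$, where $\mu'$ and $\mu''$ do not contain $ij$. So $w_\mu$ is parallel along $ij$ as well.
\end{proof}

\begin{proposition}\label{center}
Let $S$ be a normalized conference matrix, and write $r_{ab}=\re U_{ab}$ and $y_{ab}=\im U_{ab}$. Let $w_1,\ldots,w_{55}$ list the ten elements $r_{ab}$ and the $45$ anticommutators of two of the ten elements $y_{ab}$, where $1\le a<b\le5$. Then each $w_s$ is central in the algebra generated by the entries of $S$. If all $w_s$ are scalars, this algebra is finite dimensional.
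\end{proposition}

\begin{proof}
Write $\{x,y\}=xy+yx$, and let $a,b,c,d,e$ be the indices $1,\ldots,5$ in any order. Each $U_{ab}$ is a loop, so by Lemma \ref{loops} the elements $r_{ab}$, $y_{ab}^2=1-r_{ab}^2$ and
\[
\{y_{ab},y_{ac}\}=2\re(U_{ba}U_{ac})-2r_{ab}r_{ac}
\]
are central. From $(S^2)_{c0}=0$ we get $y_{ca}+y_{cb}+y_{cd}+y_{ce}=0$. Hence, modulo the center, $\{y_{ab},y_{cd}\}$ changes sign when $d$ and $e$ are exchanged. It also changes sign when $a,b$ or $c,d$ are exchanged, and it is unchanged when the two pairs are exchanged. These operations generate all permutations of the five positions. So all elements $\{y_{ab},y_{cd}\}$ agree up to sign modulo the center. Since $[y_{ab},\{y_{ab},y_{cd}\}]=[y_{ab}^2,y_{cd}]=0$, they all commute with every $y_{ab}$, and so they are central.

If the $w_s$ are scalars, the ordered products of distinct $y_{ab}$ span the algebra.
\end{proof}

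Next we define three test polynomials. For any Hermitian $6\times6$ block matrix $S=(U_{ij})$, put $T=U_{01}U_{12}U_{20}$, $T'=-U_{34}U_{45}U_{53}$ and
\begin{align*}
E_0&=\tfrac12\big((\im T)U_{03}+U_{03}(\im T')\big),\\
E_1&=\tfrac12\big((\im T)U_{01}U_{13}+U_{01}U_{13}(\im T')\big).
\end{align*}
Then let
\[
X_1(S)=\re T,\qquad X_2(S)=E_0E_0^*,\qquad X_3(S)=\re(E_1E_0^*).
\]
These are Hermitian linear combinations of loops. By Lemma \ref{loops},
\begin{equation}\label{commute}
[X_1(S),X_2(S)]=[X_1(S),X_3(S)]=0
\end{equation}
for every conference matrix $S$. We now show that the three polynomials can be varied independently. Let $\sigma=\diag(1,-1)$.

\begin{proposition}\label{family}
For $(\theta,\rho)$ near $(\pi/6,0)$ and all real $\phi$ there is a smooth family of conference matrices over $M_2(\CC)$,
\[
S=\begin{pmatrix}A&B\\B&-A\end{pmatrix},
\]
where $A,B$ are commuting Hermitian block matrices indexed by $\ZZ_3$. We have $A_{m,m+1}=e^{i\theta\sigma}$, the diagonal entries of $B_{00}$ are $\rho,-\rho$, and $X_1(S),X_2(S),X_3(S)$ are the scalars
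\begin{equation}\label{coords}
\cos3\theta,\qquad\rho^2\sin^23\theta,\qquad\rho^2\sin^23\theta\,\cos(\theta+\phi).
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega=e^{2\pi i/3}$ and $\hat f(j)=\frac13\sum_{k\in\ZZ_3}f_k\omega^{jk}$. Put
\[
a_k=2\cos(\theta+2\pi k/3),\qquad h_k=\rho\big(1+2\cos(\phi-2\pi k/3)\big).
\]
Then $\sum a_k^2=6$, $\sum h_k^2=9\rho^2$, $\hat h(0)=\rho$ and $\hat h(\pm1)=\rho e^{\pm i\phi}$. We choose complex numbers $z_k$ with
\begin{equation}\label{zk}
|z_k|^2=5-a_k^2-h_k^2,\qquad\sum_kz_{k+1}\overline{z_k}=0.
\end{equation}
To see that this can be done smoothly, note that at $(\theta,\rho)=(\pi/6,0)$ the prescribed lengths $\ell_k=|z_kz_{k+1}|$ are $2,\sqrt{10},\sqrt{10}$. They satisfy the strict triangle inequalities. So nearby there are smooth real angles $\gamma_k$ with $\sum\ell_ke^{i\gamma_k}=0$. Subtract their mean, and set $\arg z_0=0$ and $\arg z_{k+1}=\arg z_k+\gamma_k$. By \eqref{zk},
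\[
|\hat z(j)|^2=\tfrac19\sum_k|z_k|^2=1-\rho^2\qquad\mbox{for all }j.
\]

Let $F$ be the unitary block matrix with $F_{mk}=3^{-1/2}\diag(\omega^{mk},\omega^{-mk})$, and put
\[
b_k=\begin{pmatrix}h_k&z_k\\\overline{z_k}&-h_k\end{pmatrix},\qquad
A=F\diag(a_kI_2)F^*,\qquad B=F\diag(b_k)F^*.
\]
Then $A$ and $B$ commute and $A^2+B^2=5I$, so $S^2=5I$. Multiplying out, we find $A_{mm}=0$, $A_{m,m+1}=e^{i\theta\sigma}$ and
\[
B_{ml}=\begin{pmatrix}\hat h(m-l)&\hat z(m+l)\\[2pt]\overline{\hat z(m+l)}&-\overline{\hat h(m-l)}\end{pmatrix}.
\]
Every $B_{ml}$ is unitary, so $S$ is a conference matrix. Finally, $T=T'=e^{3i\theta\sigma}$, $U_{03}=B_{00}$ and $U_{13}=B_{10}$. Hence $E_0=\rho\sin3\theta\,I_2$ and $E_1=\rho\sin3\theta\,e^{i(\theta+\phi)\sigma}$, which gives \eqref{coords}.
\end{proof}

\section{Instability for Six Subspaces}

We can now state the counterexample.

\begin{theorem}\label{main}
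There are constants $c,C>0$ such that for every sufficiently large $d$ there is a family $\cW$ of six $d$-dimensional subspaces of $\CC^{3d}$ with
\[
\sum_iP_i=2I,\qquad\Big\|P_iP_jP_i-\frac15P_i\Big\|\le\frac Cd\quad(i\ne j),\qquad\dist(\cW)\ge c.
\]
\end{theorem}

We will take a small sphere in the family of Proposition \ref{family} and replace functions on this sphere by matrices. Two known lemmas are needed, and we include their short proofs.

Let $L_1,L_2,L_3$ be the matrices of spin $(n-1)/2$ on $\CC^n$. For $x$ in the unit sphere $\Sph$, let $\psi_x$ be a unit eigenvector for the top eigenvalue of $\sum x_aL_a$. For a matrix valued function $f$ on $\Sph$, put
\[
Q_n(f)=n\int_{\Sph}f(x)\otimes\psi_x\psi_x^*\,dx,
\]
where $dx$ is the uniform probability measure. We use the standard identities \cite{Li}
\[
Q_n(1)=I,\qquad Q_n(x_a)=\frac{2L_a}{n+1},\qquad|\langle\psi_x,\psi_y\rangle|=\cos^{n-1}(\vartheta/2),
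\]
where $\vartheta$ is the angle between $x$ and $y$. The first lemma is a basic property of Toeplitz quantization \cite{BMS}.

\begin{lemma}\label{quant}
We have $Q_n(f^*)=Q_n(f)^*$ and $\|Q_n(f)\|\le\sup_x\|f(x)\|$. For fixed smooth $f,g$ we have $\|Q_n(fg)-Q_n(f)Q_n(g)\|=O(1/n)$.
\end{lemma}

\begin{proof}
The map $v\mapsto\sqrt n\,\psi_x^*v$ embeds $\CC^n$ isometrically in $L^2(\Sph)$, and the projection $\Pi$ onto its range has kernel $n\psi_x^*\psi_y$. Under this embedding $Q_n(f)=\Pi f\Pi$, which gives the first two claims. By the Schur test,
\[
\|[f,\Pi]\|\le C_f\,n\int_0^\pi\vartheta\cos^{n-1}(\vartheta/2)\sin\vartheta\,d\vartheta=O(n^{-1/2}).
\]
The difference in the last claim is $\Pi f(I-\Pi)g\Pi$, whose norm is at most $\|[f,\Pi]\|\,\|[g,\Pi]\|$.
\end{proof}

For a triple $Y=(Y_1,Y_2,Y_3)$ of Hermitian matrices, put
\[
\cB(Y)=\begin{pmatrix}Y_1&Y_2-iY_3\\Y_2+iY_3&-Y_1\end{pmatrix}.
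\]
The second lemma is the obstruction from \cite{C,HL}.

\begin{lemma}\label{bott}
If $Y_1$ commutes with $Y_2$ and $Y_3$, then $\cB(Y)$ has equally many positive and negative eigenvalues. If $Y_a=Q_n(x_a)$, then $\cB(Y)$ has the eigenvalue $(n-1)/(n+1)$ with multiplicity $n+1$ and the eigenvalue $-1$ with multiplicity $n-1$.
\end{lemma}

\begin{proof}
In the first case, restrict to an eigenspace of $Y_1$ and take the singular value decomposition of $Y_2-iY_3$ there. This splits $\cB(Y)$ into $2\times2$ matrices of trace zero. In the second case $\cB(Y)$ is $2/(n+1)$ times $\sum\sigma_a\otimes L_a$, where the $\sigma_a$ are the Pauli matrices in cyclic order. This sum equals $(n-1)/2$ on the summand of spin $n/2$ in $\CC^2\otimes\CC^n$, and $-(n+1)/2$ on the summand of spin $n/2-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Proposition \ref{family}, fix the base point $(\theta,\rho,\phi)=(\pi/6,\rho_0,\pi/3)$ with a small $\rho_0>0$. Throughout the family the matrix $Z=(A+iB)/\sqrt5$ is unitary and $\DD\re Z=0$, where $\DD$ keeps the three diagonal blocks. Let $Z_*$ be its value at the base point.

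\smallskip
{\it Step 1: a right inverse.} We claim that $\Lambda(H)=\DD\re(iHZ_*)$ maps the Hermitian $6\times6$ matrices onto the Hermitian block diagonal ones. Suppose that a Hermitian $D=\diag(D_0,D_1,D_2)$ is orthogonal to the range. Then $Z_*D=DZ_*^*$, and therefore also $DZ_*=Z_*^*D$. So $D$ commutes with $A$ and anticommutes with $B$. The first relation makes the $D_m$ unitarily equivalent and makes $D_0$ commute with $e^{3i\theta\sigma}=i\sigma$. Thus $D_0$ is diagonal. The second gives $D_0B_{00}+B_{00}D_0=0$, and the diagonal entries of this equation give $D_0=0$. This proves the claim.

Let $R$ be a linear right inverse of $\Lambda$. Extend it complex linearly and tensor it with the identity map of $M_n(\CC)$, keeping the name $R$. It preserves Hermitian matrices. Its norm is at most a constant $\kappa$ independent of $n$, because it comes from a fixed map between finite dimensional spaces. For Hermitian block diagonal $Y$ we have
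\begin{equation}\label{inverse}
\DD\re\big(iR(Y)(Z_*\otimes I_n)\big)=Y.
\end{equation}

\smallskip
{\it Step 2: a sphere of conference matrices.} At the base point the map \eqref{coords} takes the value $\xi=(0,\rho_0^2,0)$. Its Jacobian there is triangular, with diagonal $-3,\,2\rho_0,\,-\rho_0^2$. So for a small fixed $0<\tau<1$ there is a smooth map $x\mapsto S(x)$ from $\Sph$ into the family with
\[
X_a(S(x))=(\xi_a+\tau x_a)I_2,\qquad\kappa\|Z(x)-Z_*\|\le\tfrac14.
\]

\smallskip
{\it Step 3: an exactly tight fusion frame.} By Lemma \ref{quant}, the unitary polar part $Z_n$ of $Q_n(Z)$ satisfies $Z_n=Q_n(Z)+O(1/n)$. In particular $\DD\re Z_n=O(1/n)$. For Hermitian block diagonal $Y$, put $\Psi(Y)=Y-\DD\re(e^{iR(Y)}Z_n)$. By \eqref{inverse},
\[
\Psi(Y)=-\DD\re\Big(Z_n+iR(Y)(Z_n-Z_*\otimes I_n)+\big(e^{iR(Y)}-I-iR(Y)\big)Z_n\Big).
\]
On the ball about zero of radius $s=2\|\Psi(0)\|=O(1/n)$, the Lipschitz constant of $\Psi$ is at most
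\[
\kappa\|Z_n-Z_*\otimes I_n\|+\kappa(e^{\kappa s}-1)\le\tfrac14+O(1/n).
\]
For large $n$, $\Psi$ is therefore a contraction of this ball into itself. Let $Y$ be its fixed point. The unitary $Z_n'=e^{iR(Y)}Z_n$ satisfies $\DD\re Z_n'=0$ and $Z_n'=Q_n(Z)+O(1/n)$. Hence
\[
S_n=\sqrt5\begin{pmatrix}\re Z_n'&\im Z_n'\\\im Z_n'&-\re Z_n'\end{pmatrix}=Q_n(S)+O(1/n)
\]
has six zero diagonal blocks of size $d=2n$, and $S_n^2=5I$.

It follows that $I+S_n/\sqrt5$ is twice a projection of rank $3d$. We may write it as $V^*V$, where $V$ has $3d$ rows and $VV^*=2I$. The six blocks of $V$ are isometries, so their ranges form a tight fusion frame $\cW$ with $S_V=S_n$. By Lemma \ref{quant}, the off-diagonal blocks of $S_n$ satisfy $U_{ij}U_{ij}^*=I+O(1/n)$. This is the required bound on $P_iP_jP_i-P_i/5$.

\smallskip
{\it Step 4: the distance.} Lemma \ref{quant} also gives
\[
X_a(S_n)-\xi_aI=\tau\,I_2\otimes Q_n(x_a)+O(1/n).
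\]
By Lemma \ref{bott}, for large $n$ the matrix $\cB(X(S_n)-\xi)$ has $2n+2$ eigenvalues above $\tau/2$, and its other $2n-2$ eigenvalues are below $-\tau/2$.

Suppose that $\dist(\cW)<c$. By Proposition \ref{dict} there is a conference matrix $S'$ within $O(c)$ of $S_n$. The $X_a$ are fixed polynomials, so $\cB(X(S')-\xi)$ is within $O(c)$ of $\cB(X(S_n)-\xi)$. If $c$ is a small enough constant, it has more positive than negative eigenvalues. This contradicts \eqref{commute} and Lemma \ref{bott}.

For $d=2n+1$, take the entrywise direct sum of $S_n$ with the real scalar conference matrix given by the six diagonals of the icosahedron. On this summand $X=(\pm1,0,0)$. So $\cB(X-\xi)$ gains the two eigenvalues $\pm(1+\rho_0^4)^{1/2}$, and the same argument applies.
\end{proof}

The theorem can be read as a statement about packings. Six subspaces of dimension $d$ in $\CC^{3d}$ have block coherence $\max_{i\ne j}\|V_i^*V_j\|\ge1/\sqrt5$, with equality exactly for EITFFs (see \cite{FGI}). Direct sums of the icosahedral frame attain this bound for every $d$. Our subspaces come within $O(1/d)$ of the optimal coherence, and they remain a fixed distance from every optimal packing.

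\section{The Dependence on the Dimension}

Here we show that the error $1/d$ in Theorem \ref{main} cannot be lowered by more than a logarithmic factor.

\begin{theorem}\label{rate}
Let $\cW_n$ be a family of six $d_n$-dimensional subspaces of $\CC^{3d_n}$. If
\[
d_n\log^2(2d_n)\,\Delta(\cW_n)\to0,
\]
then $\dist(\cW_n)\to0$.
\end{theorem}

The plan is to cut the space into pieces on which the central elements of Proposition \ref{center} are almost scalar. The following lemma bounds the cost of one cut.

\begin{lemma}\label{cut}
Let $X,Y_1,\ldots,Y_m\in M_d(\CC)$ with $X$ Hermitian, and let $J$ be an interval of length $\eta>0$. There is $t\in J$ such that the spectral projection $e$ of $X$ for $(-\infty,t]$ satisfies
\[
\sum_j\|[e,Y_j]\|_2\le\frac{2\log(1+4d)}{\eta}\sum_j\|[X,Y_j]\|_1.
\]
\end{lemma}

\begin{proof}
We may assume $X=\diag(x_a)$. Let $Y$ be one of the $Y_j$, let $\Gamma=[X,Y]$, and let $\mu_a$ and $\nu_a$ be the diagonal entries of $|\Gamma^*|$ and $|\Gamma|$. The singular value decomposition and the Cauchy--Schwarz inequality give $|\Gamma_{ab}|^2\le\mu_a\nu_b$, and we have $\sum\mu_a=\sum\nu_a=\|\Gamma\|_1$. If $t$ separates $x_a$ from $x_b$, then $(x_a-x_b)^2\ge4|x_a-t||x_b-t|$. Summing over these pairs,
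\[
\|[e,Y]\|_2=\Big(\sum\frac{|\Gamma_{ab}|^2}{(x_a-x_b)^2}\Big)^{1/2}\le\frac14\sum_a\frac{\mu_a+\nu_a}{|x_a-t|}.
\]
The points of $J$ at distance at least $\eta/4d$ from every $x_a$ form a set $J'$ of measure at least $\eta/2$, and $\int_{J'}|x_a-t|^{-1}dt\le2\log(1+4d)$. Now sum over $j$ and average over $t\in J'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
A tuple $u=(u_{ab})_{1\le a<b\le5}$ determines a Hermitian $6\times6$ matrix $S(u)$ with zero diagonal and with ones in the rest of row $0$. Let $\cR$ consist of the polynomials $u_{ab}u_{ab}^*-1$ and $u_{ab}^*u_{ab}-1$ and the entries of $S(u)^2-5I$. They have degree at most two, and they vanish exactly when $S(u)$ is a conference matrix. For a tuple of $d\times d$ contractions, put
\[
\varepsilon(u)=\max_{f\in\cR}\|f(u)\|_1.
\]
Apply Proposition \ref{center} to the free $*$-algebra modulo the two-sided ideal generated by $\cR$. It shows that each polynomial $[w_s,u_{ab}]$ lies in this ideal. Hence
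\begin{equation}\label{ideal}
\|[w_s(u),u_{ab}]\|_1\le C\varepsilon(u).
\end{equation}

Fix $\gamma>0$. There is $\eta>0$ with the following property.
\begin{itemize}
\item[($*$)] Let $u$ be a tuple of contractions of any size such that $\|f(u)\|\le2\eta$ for $f\in\cR$ and each $w_s(u)$ is within $2\eta$ of a scalar. Then $u$ is within $\gamma$ of an exact solution of $\cR$.
\end{itemize}
Indeed, otherwise there are counterexamples with $\eta\to0$, and we may assume that the scalars converge. Their image in $\cQ$ generates a finite dimensional algebra by Proposition \ref{center}. Theorem \ref{lift} then gives a contradiction.

Now take $S_V$ for $\cW_n$ and replace its off-diagonal blocks by their unitary polar parts. After changing the bases of the subspaces, the result is of the form $S(u)$. We suppress the index $n$. By Proposition \ref{dict}, $S(u)-S_V\to0$ and $\varepsilon(u)=O(d\Delta)$. Therefore
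\begin{equation}\label{small}
\varepsilon(u)\log^2(2d)\to0.
\end{equation}

The spectrum of $w_1(u)$ lies in a fixed bounded interval. Cover this interval by consecutive intervals of length $\eta$, and choose a cut in each by Lemma \ref{cut}, taking the $u_{ab}$ as the $Y_j$. We obtain spectral projections $e_l$ of $w_1(u)$ with sum $I$, such that $w_1(u)$ is within $\eta$ of a linear combination of the $e_l$. Put $\EE(v)=\sum_le_lve_l$ and $u_{ab}'=\EE(u_{ab})$. These are again contractions. Since $v-\EE(v)=\sum_le_l[e_l,v]$, the estimate \eqref{ideal} gives
\[
\|u_{ab}-u_{ab}'\|_2\le C_\eta\,\varepsilon(u)\log(2d)\to0.
\]
For any matrices $v,w$ we have
\[
\EE(vw)-\EE(v)\EE(w)=\EE\big((v-\EE(v))(w-\EE(w))\big).
\]
The map $\EE$ contracts the trace norm and the relations have degree at most two, so
\[
\varepsilon(u')\le\varepsilon(u)+C_\eta'\,\varepsilon(u)^2\log^2(2d).
\]
Thus \eqref{small} holds for $u'$ too.

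Repeat this step with $u'$ and $w_2(u')$, and continue through $w_{55}$. At each step the current tuple commutes with all earlier projections, and hence so do the new projections. We end with a tuple $\tilde u$ which is block diagonal for the common refinement of the $55$ decompositions, with $\tilde u-u\to0$ and $\varepsilon(\tilde u)\to0$. On every block, each $w_s(\tilde u)$ is within $\eta+o(1)$ of a scalar, uniformly over the blocks. So for large $n$ we can apply ($*$) on every block, and $u$ is within $\gamma+o(1)$ of an exact solution. Since $\gamma$ was arbitrary, Proposition \ref{dict}(3) finishes the proof.
\end{proof}

\section{Stability for at Most Five Subspaces}

It remains to see that fewer subspaces would not have sufficed. We also record the half-dimensional case, which follows at once from the classical link with Clifford algebras.

\begin{theorem}\label{five}
Fix $K$, and let $\cW_n$ be a family of $K$ subspaces of dimension $d_n$ in $\CC^{N_n}$ with $\Delta(\cW_n)\to0$. If $K\le5$, or if $N_n=2d_n$ for all $n$, then $\dist(\cW_n)\to0$.
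\end{theorem}

\begin{lemma}\label{finite}
For $K\le5$, the entries of a normalized signature matrix generate a finite dimensional algebra.
\end{lemma}

\begin{proof}
Let $M=(U_{ab})_{a,b\ge1}$. The equation for $S$ says that each row of $M$ sums to $\alpha$ and that
\begin{equation}\label{core}
M^2+\mathbf 1\mathbf 1^{T}=\alpha M+(K-1)I.
\end{equation}
For $K\le3$ all entries are scalars. For $K=4$ the row sums force $U_{12}=U_{23}=U_{31}$, and this unitary $x$ satisfies $x+x^*=\alpha$.

Let $K=5$. Index $M$ by the Klein group $\{0,g_1,g_2,g_3\}$, and let $\chi_s$ be the nontrivial character with $\chi_s(g_s)=1$. The Hermitian parts of the entries form a symmetric matrix with zero diagonal and equal row sums. So disjoint pairs of indices carry equal entries. That is, $\re U_{p,p+g_s}=r_s$ for all $p$, where $r_1+r_2+r_3=\alpha$. The skew-Hermitian parts form an antisymmetric matrix with zero row sums. Hence, in the basis $\chi_1/2,\chi_2/2,\chi_3/2$ of $\mathbf 1^\perp$, the matrix $M$ acts as
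\[
M'=\begin{pmatrix}2r_1-\alpha&c_3&-c_2\\-c_3&2r_2-\alpha&c_1\\c_2&-c_1&2r_3-\alpha\end{pmatrix},\qquad c_s^*=-c_s,
\]
and \eqref{core} gives $M'^2=\alpha M'+4I$.

Let $\{s,t,v\}=\{1,2,3\}$. Transforming back, the four unitaries $U_{p,p+g_s}$ are $r_s+(\pm c_t\pm c_v)/2$. Therefore $r_s$ commutes with $c_t$ and $c_v$, the elements $c_t$ and $c_v$ anticommute, and
\[
4r_s^2=4-q_t-q_v,\qquad\mbox{where }q_t=-c_t^2.
\]
Since $r_1+r_2+r_3=\alpha$, every $r_s$ commutes with all of $c_1,c_2,c_3$. In particular $q_1,q_2,q_3$ are central.

The diagonal of $M'^2=\alpha M'+4I$ now reads $\alpha(3r_s-\alpha)=0$. If $\alpha\ne0$, the $r_s$ and $q_s$ are scalars, and the ordered products of distinct $c_s$ span the algebra.

If $\alpha=0$, the $(1,2)$ entry gives $c_2c_1=2r_3c_3$. Squaring, we get $q_1q_2=(4-q_1-q_2)q_3$, or
\[
4q_3=q_1q_2+q_2q_3+q_3q_1.
\]
By symmetry $q_1=q_2=q_3=q$ and $3q^2=4q$. The span of $1$ and $q$ is thus a central subalgebra. It contains all $r_s^2$ and $c_s^2$, and also $r_1r_2+r_2r_1=r_3^2-r_1^2-r_2^2$. So the ordered products of distinct elements of $q,r_1,r_2,c_1,c_2,c_3$ span the algebra.
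\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
It suffices to treat subsequences along which $Kd_n/N_n$ and the parameters $\lambda_n$ converge. The projections then define nonzero projections $p_i\in\cQ$ with
\begin{equation}\label{limit}
\sum_ip_i=\beta1,\qquad p_ip_jp_i=\lambda p_i\quad(i\ne j)
\end{equation}
for scalars $\beta\ge1$ and $\lambda\in[0,1]$. We show that they generate a finite dimensional algebra. Theorem \ref{lift} then provides matrix projections which satisfy \eqref{limit} exactly and differ from those of $\cW_n$ by $o(1)$.

Suppose that $N_n=2d_n$. The eigenvalues of $\frac12\{2P_i-I,2P_j-I\}$ are the numbers $2\cos^2\vartheta-1$, where $\vartheta$ runs over the principal angles between $W_i$ and $W_j$. So the elements $2p_i-1$ have scalar squares and scalar anticommutators, and we are done.

Now let $K\le5$. If $\lambda=0$, the $p_i$ are mutually orthogonal. If $\lambda>0$, put $v_0=p_0$ and $v_a=\lambda^{-1/2}p_ap_0$ for $a\ne0$. Then $v_i^*v_i=p_0$ and $v_iv_i^*=p_i$. The matrix $G=(v_i^*v_j)$ satisfies $G^2=\beta G$, so $S=\lambda^{-1/2}(G-I)$ is a normalized signature matrix over $p_0\cQ p_0$. By Lemma \ref{finite}, its entries generate a finite dimensional algebra $F$ with unit $p_0$. Every product of the $p_i$ lies in one of the spaces $v_iFv_j^*$, and the theorem follows.
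\end{proof}

So uniform stability first fails at $K=6$. Our argument uses complex scalars, and it uses the tightness of the family with which we compare. An equi-isoclinic family of six $d$-dimensional subspaces of $\CC^{3d}$ is automatically tight if its parameter is $1/5$, but it is not tight if its parameter is larger. We leave the following questions open.

\begin{problem}
Can the fusion frames of Theorem \ref{main} be approximated by equi-isoclinic families which are not tight? Does uniform stability fail for every $K\ge7$, and does it fail over the real numbers?
\end{problem}

\end{document}
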